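# A short convergence proof for the alternating inertial forward-backward-forward algorithm for monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a monotone Lipschitz continuous operator and $B$ a maximally monotone operator on a real Hilbert space, and suppose that $A+B$ has a zero. Altıparmak proved that Tseng's algorithm, with alternating inertia and a self-adaptive stepsize with parameter $\mu\in(0,1)$, converges weakly to such a zero when the inertial parameters satisfy $0\le\alpha_n\le\alpha<\frac{1-\mu}{1+\mu}$. We give a short, self-contained proof of this theorem. One use of the triangle inequality shows that the extrapolated points eventually satisfy the relative error condition of Solodov and Svaiter, which makes no reference to inertia or to the parity of the index. Changing one line of the proof extends the theorem to $\alpha<\frac{1-\mu^2}{1+\mu^2}$, a bound previously obtained for the over-relaxed Tseng algorithm in finite dimensions.

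**Keywords:** *Monotone inclusion problem, forward-backward-forward algorithm, alternating inertial method, relative error condition, weak convergence.*

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the monotone inclusion problem

$$\text{find } x^*\in H \text{ such that } 0\in(A+B)x^*, \tag{1}$$

where $A:H\to H$ is monotone and $L$-Lipschitz continuous and $B:H\to2^H$ is maximally monotone. We assume that (1) has a solution. Monotone variational inequalities and composite convex minimization problems are standard examples.

The forward-backward algorithm [1] may diverge under these assumptions. Tseng [2] obtained weak convergence, for a fixed stepsize $\lambda\in(0,1/L)$, by adding a second forward step:

$$\begin{cases} y_n=J_{\lambda B}(x_n-\lambda Ax_n),\\ x_{n+1}=y_n-\lambda(Ay_n-Ax_n).\end{cases}$$

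Solodov and Svaiter [3] recognized this scheme as a case of their hybrid proximal extragradient method (see also [4]). For problem (1), and without enlargements of the operator, that method allows any step with

$$x_n-x_{n+1}\in\tau_n(A+B)y_n,\qquad \|x_{n+1}-y_n\|\le\sigma\|x_n-y_n\|,$$

where $\inf_n\tau_n>0$ and $0\le\sigma<1$. An inertial under-relaxed version was studied in [5]. An over-relaxed version, in finite dimensions and with an extra term in the error condition, was studied in [6].

Mu and Peng [7] proposed using inertia only at every second iteration. Iutzeler and Hendrickx [8] analyzed this device for averaged operators and pointed out that it amounts to alternating relaxation. Shehu and Iyiola [9] applied it to variational inequalities.

In 2025, Altıparmak [10, Theorem 9] proved weak convergence of Tseng's algorithm with alternating inertia and a self-adaptive stepsize with parameter $\mu\in(0,1)$, provided that $0\le\alpha_n\le\alpha<\frac{1-\mu}{1+\mu}$. That proof combines the estimates of two consecutive iterations, establishes convergence of the even iterates, and then turns to the odd ones.

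The shortest alternative we know from the literature combines the observation of [8] with the analysis of the relaxed Tseng algorithm by Boţ, Sedlmayer and Vuong [11, Section 3]. It first derives Tseng's inequality for the unrelaxed point. It then transfers that inequality to the relaxed point through the identity for the squared norm of an affine combination, and compares the two resulting residuals from above and from below.

Our aim is a proof that needs none of these intermediate estimates. We show that the extrapolated points themselves eventually satisfy the Solodov–Svaiter condition, for any $\sigma$ with

$$(1+\alpha)\mu+\alpha<\sigma<1.$$

This follows from the triangle inequality, and such a $\sigma$ exists exactly when $\alpha<\frac{1-\mu}{1+\mu}$. The simplification lies in this step. The remaining arguments are classical, and we give them in full, so that no convergence theorem and no lemma of [10] is used.

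Section 2 lists the facts we need, and Section 3 contains the proof. Section 4 treats convex minimization and the image restoration model of [10].

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of one of its subsequences.

**Definition 1:** An operator $T:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. It is *maximally monotone* if, in addition, its graph is not properly contained in the graph of another monotone operator. A mapping $A:H\to H$ is *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

Adding the defining inequalities shows that a sum of two monotone operators is monotone.

**Lemma 1:** (Minty; see [12]) If $B$ is maximally monotone and $t>0$, then the resolvent $J_{tB}=(I+tB)^{-1}$ is a single-valued $1$-Lipschitz continuous mapping defined on all of $H$. In particular, $y=J_{tB}x$ if and only if $x-y\in tBy$.

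We also use Banach's contraction principle and the fact that every bounded sequence in $H$ has a weak cluster point. By the latter, a bounded sequence with only one weak cluster point converges weakly to it.

## 3. Main result

The following algorithm and hypotheses are those of [10].

**Condition 1:** The solution set $\Omega:=(A+B)^{-1}(0)$ is nonempty.

**Condition 2:** The mapping $A:H\to H$ is monotone and $L$-Lipschitz continuous, and $B:H\to2^H$ is maximally monotone.

**Condition 3:** The parameters of Algorithm 1 satisfy $\alpha<\frac{1-\mu}{1+\mu}$.

**Algorithm 1** (Alternating inertial forward-backward-forward algorithm [10])

**Initialization:** Take $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and $0\le\alpha_n\le\alpha$.

**Iterative Steps:** For $n\ge1$, do the following.

**Step 1:** Set
$$w_n=\begin{cases}x_n, & n\text{ even},\\ x_n+\alpha_n(x_n-x_{n-1}), & n\text{ odd}.\end{cases}$$

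**Step 2:** Set $y_n=J_{\lambda_nB}(w_n-\lambda_nAw_n)$.

**Step 3:** Set $x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n)$ and
$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu\|y_n-w_n\|}{\|Ay_n-Aw_n\|}\right\}, & Ay_n\ne Aw_n,\\ \lambda_n, & Ay_n=Aw_n.\end{cases} \tag{2}$$

In [10] the algorithm stops if $w_n=y_n$, in which case Step 2 gives $y_n\in\Omega$. We let it run indefinitely, since the proof never requires $w_n\neq y_n$.

**Remark 1:** The quotient in (2) is at least $\mu/L$. Hence $\{\lambda_n\}$ is nonincreasing and has a limit $\lambda\ge\min\{\lambda_1,\mu/L\}>0$. Therefore $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$, and Step 3 gives

$$\|x_{n+1}-y_n\|=\lambda_n\|Ay_n-Aw_n\|\le\mu_n\|w_n-y_n\|. \tag{3}$$

**Lemma 2:** Under Conditions 2 and 3, there are numbers $\tau_n\ge\lambda$ and $\sigma\in(0,1)$ such that, for all large $n$,

$$w_n-w_{n+1}\in\tau_n(A+B)y_n \tag{4}$$

and

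$$\|w_{n+1}-y_n\|\le\sigma\|w_n-y_n\|. \tag{5}$$

**Proof:** Put $\theta_n=\alpha_{n+1}$ for even $n$ and $\theta_n=0$ for odd $n$. Since $x_n=w_n$ for even $n$, Step 1 gives in both cases

$$w_{n+1}=(1+\theta_n)x_{n+1}-\theta_nw_n,\qquad 0\le\theta_n\le\alpha. \tag{6}$$

Step 2 says that $w_n-\lambda_nAw_n-y_n\in\lambda_nBy_n$. Adding $\lambda_nAy_n$, we get $w_n-x_{n+1}\in\lambda_n(A+B)y_n$. By (6), $w_n-w_{n+1}=(1+\theta_n)(w_n-x_{n+1})$, so (4) holds with $\tau_n=(1+\theta_n)\lambda_n$.

Subtracting $y_n$ from (6) gives

$$w_{n+1}-y_n=(1+\theta_n)(x_{n+1}-y_n)-\theta_n(w_n-y_n). \tag{7}$$

By the triangle inequality and (3),

$$\|w_{n+1}-y_n\|\le\big((1+\alpha)\mu_n+\alpha\big)\|w_n-y_n\|. \tag{8}$$

The coefficient tends to $(1+\alpha)\mu+\alpha$, which is less than $1$ by Condition 3. This proves (5). ∎

**Lemma 3:** Under Condition 2, if $u_j\in(A+B)v_j$, $u_j\to0$ and $v_j\rightharpoonup q$, then $q\in\Omega$.

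**Proof:** Let $t=1/(2L)$. By Lemma 1, the mapping $z\mapsto J_{tB}(q-tAz)$ is a contraction of $H$. Its fixed point $z$ satisfies $q-z\in t(A+B)z$. Since $A+B$ is monotone,

$$\langle q-z-tu_j,\;z-v_j\rangle\ge0.$$

The first entry converges strongly and the second weakly, so in the limit $-\|q-z\|^2\ge0$. Thus $z=q$ and $0\in(A+B)q$. ∎

**Theorem 4:** ([10, Theorem 9]) Under Conditions 1–3, the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$.

**Proof:** Let $p\in\Omega$ and let $n$ be large. By (4) and the monotonicity of $A+B$, we have $\langle w_n-w_{n+1},y_n-p\rangle\ge0$. Expanding both squares about $y_n$ and using (5), we obtain

$$\begin{aligned}\|w_n-p\|^2-\|w_{n+1}-p\|^2&=\|w_n-y_n\|^2-\|w_{n+1}-y_n\|^2+2\langle w_n-w_{n+1},y_n-p\rangle\\&\ge(1-\sigma^2)\|w_n-y_n\|^2.\end{aligned} \tag{9}$$

Hence $\|w_n-p\|$ converges for every $p\in\Omega$, the sequence $\{w_n\}$ is bounded, and $w_n-y_n\to0$.

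By (5), also $w_{n+1}-y_n\to0$. Since $\tau_n\ge\lambda$, the vectors $(w_n-w_{n+1})/\tau_n\in(A+B)y_n$ tend to $0$. Every weak cluster point of $\{w_n\}$ is a weak cluster point of $\{y_n\}$, so it lies in $\Omega$ by Lemma 3.

If $q$ and $q'$ are two such points, then the sequence

$$2\langle w_n,q'-q\rangle=\|w_n-q\|^2-\|w_n-q'\|^2+\|q'\|^2-\|q\|^2$$

converges. Taking its limit along the two subsequences gives $\langle q,q'-q\rangle=\langle q',q'-q\rangle$, that is, $q=q'$. Therefore $w_n\rightharpoonup q\in\Omega$. Finally, $w_n-y_n\to0$ and (3) give $y_n\rightharpoonup q$ and $x_{n+1}\rightharpoonup q$. ∎

**Remark 2:** Identity (6) is the link between alternating inertia and relaxation noted in [8]. Estimate (9) is the basic inequality of [3] (see also [4, Lemma 2.9]). Lemma 3 shortens the classical contraction argument for the maximality of $A+B$ [13] to the one consequence needed here. The uniqueness of the weak cluster point is the standard argument going back to Opial [14].

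Since $w_{2n}=x_{2n}$, estimate (9) also gives the Fejér monotonicity of the even iterates from some index on, which is what the proof of [10, Lemma 7] establishes.

Keeping the sign of the cross term in (7) enlarges the admissible range of $\alpha$.

**Corollary 5:** Theorem 4 remains true if Condition 3 is replaced by $\alpha<\frac{1-\mu^2}{1+\mu^2}$.

**Proof:** Condition 3 was used only to deduce (5) from (8). Since $A$ is monotone,

$$\langle x_{n+1}-y_n,w_n-y_n\rangle=\lambda_n\langle Aw_n-Ay_n,w_n-y_n\rangle\ge0.$$

Squaring the norm in (7) and using (3), we may therefore replace (8) by

$$\|w_{n+1}-y_n\|^2\le\big((1+\alpha)^2\mu_n^2+\alpha^2\big)\|w_n-y_n\|^2.$$

The limit of the coefficient is less than $1$ exactly when $(1+\alpha)\mu^2<1-\alpha$, which is the hypothesis. Thus (5) holds again for all large $n$. ∎

**Remark 3:** The bound in Corollary 5 exceeds the one in Condition 3 for every $\mu\in(0,1)$. For $\mu=1/2$, the two bounds are $3/5$ and $1/3$. The same threshold, with $\lambda_nL$ in place of $\mu$, appears in [6, Proposition 1] for the over-relaxed Tseng algorithm in finite dimensions. We do not claim that it is optimal.

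## 4. Application to convex minimization and image restoration

Consider the problem

$$\min_{x\in H}\{f(x)+g(x)\}, \tag{10}$$

where $f:H\to\mathbb R$ is convex and differentiable with an $L$-Lipschitz continuous gradient, and $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. Then $\nabla f$ is monotone, $\partial g$ is maximally monotone, and the solutions of (10) are exactly the zeros of $\nabla f+\partial g$ [12]. Corollary 5 therefore gives the following result, which contains [10, Theorem 11].

**Theorem 6:** Let $f$ and $g$ be as above, and suppose that (10) has a solution. If $\alpha<\frac{1-\mu^2}{1+\mu^2}$, then the sequence $\{x_n\}$ of Algorithm 1 with $A=\nabla f$ and $B=\partial g$ converges weakly to a solution of (10).

The image restoration model of [10] is the case $H=\mathbb R^d$, $f(x)=\frac12\|Kx-b\|^2$ and $g(x)=\gamma\|x\|_1$. Here $K$ is the blur matrix, $b$ is the observed image and $\gamma>0$. The objective is continuous and coercive, so a minimizer exists. Since $H$ is finite dimensional, the convergence in Theorem 6 then holds in norm.

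## 5. Conclusion

Under Conditions 1–3, the extrapolated points of the alternating inertial forward-backward-forward algorithm eventually satisfy the Solodov–Svaiter relative error condition. The bound $\alpha<\frac{1-\mu}{1+\mu}$ is exactly what the triangle inequality needs to show this. Weak convergence of the whole sequence then follows from the single estimate (9). Using the monotonicity of $A$ once more gives the same conclusion for $\alpha<\frac{1-\mu^2}{1+\mu^2}$.

## References

Statement numbers in [4], [6] and [11] refer to the arXiv versions.

[1] Lions, P. L., and Mercier, B., Splitting algorithms for the sum of two nonlinear operators. **SIAM Journal on Numerical Analysis**, 16, 964-979, (1979).

[2] Tseng, P., A modified forward-backward splitting method for maximal monotone mappings. **SIAM Journal on Control and Optimization**, 38(2), 431-446, (2000).

[3] Solodov, M. V., and Svaiter, B. F., A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. **Set-Valued Analysis**, 7(4), 323-345, (1999).

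[4] Svaiter, B. F., A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method. **Journal of Optimization Theory and Applications**, 162, 133-153, (2014). arXiv:1204.1353.

[5] Alves, M. M., and Marcavillaca, R. T., On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138, (2018).

[6] Shen, L., Sun, P., Wang, Y., Liu, W., and Zhang, T., An algorithmic framework of variable metric over-relaxed hybrid proximal extra-gradient method. **Proceedings of the 35th International Conference on Machine Learning**, PMLR 80, (2018). arXiv:1805.06137.

[7] Mu, Z., and Peng, Y., A note on the inertial proximal point method. **Statistics, Optimization and Information Computing**, 3(3), 241-248, (2015).

[8] Iutzeler, F., and Hendrickx, J. M., A generic online acceleration scheme for optimization algorithms via relaxation and inertia. **Optimization Methods and Software**, 34(2), 383-405, (2019).

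[9] Shehu, Y., and Iyiola, O. S., Projection methods with alternating inertial steps for variational inequalities: weak and linear convergence. **Applied Numerical Mathematics**, 157, 315-337, (2020).

[10] Altıparmak, E., An alternating inertial forward-backward-forward algorithm for solving monotone inclusion problem and its applications. **Journal of Balıkesir University Institute of Science and Technology**, 27(2), 654-666, (2025).

[11] Boţ, R. I., Sedlmayer, M., and Vuong, P. T., A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. **Journal of Machine Learning Research**, 24(8), 1-37, (2023). arXiv:2003.07886.

[12] Bauschke, H. H., and Combettes, P. L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces. **Springer**, (2011).

[13] Brézis, H., Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. **North-Holland**, (1973).

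[14] Opial, Z., Weak convergence of the sequence of successive approximations for nonexpansive mappings. **Bulletin of the American Mathematical Society**, 73(4), 591-597, (1967).
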